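# Perfect Clustering in Sparse Multilayer Networks with Approximately Shared Subspaces: A Threshold Set by Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ signed generalized random dot product graphs on $n$ common nodes, divided into unknown groups. Each layer has its own loading matrix and its own latent positions, which are the positions of its group perturbed by noise of size $\epsilon$. We ask how large $\epsilon$ can be if all layers are to be clustered correctly. With $N=n/\log L$, the answer is $\epsilon^4\asymp\chi\cdot\min(L,N)$, where $\chi$ is the susceptibility of a random graph with $N$ nodes and the degree parameter of one layer. When $L\ge N$, the admissible noise has order $N^{1/4}$ at constant subcritical degree, $N^{1/3}$ at the critical degree and $N^{1/2}$ above it. Our upper and lower bounds match up to constants. In latent dimension one they cover every degree, including the critical window. In any fixed dimension they cover all degrees outside a bounded interval. We also show that compressing the layers onto the group subspaces, as tensor methods do, can lose a polynomial factor even when those subspaces are known.

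**Keywords:** Multilayer Network, Generalized Dot Product Graph, Clustering, Percolation.

## 1. Introduction

Consider $L$ signed networks, called layers, on a common set of $n$ nodes. In the DIMPLE-SGRDPG model of Pensky [14, 15], a label function $s:[L]\to[M]$ splits the layers into groups, and
$$P^{(l)}=\rho\,X^{(m)}B^{(l)}(X^{(m)})^T,\qquad m=s(l),\quad X^{(m)}\in\mathbb R^{n\times K}.$$
The edge $ij$ appears in layer $l$ with probability $|P^{(l)}(i,j)|$ and carries the sign of $P^{(l)}(i,j)$. Since the loadings $B^{(l)}$ vary freely, only the column space of $X^{(m)}$ holds a group together.

We ask how little of this subspace actually has to be shared. Let every layer have its own latent positions, obtained from those of its group by adding noise of size $\epsilon$. Put $d=n\rho$, $N=n/\log L$, $w=N^{-1/3}$, and
$$\chi(d)=\begin{cases}d/(1-d), & d\le 1-w,\\ N^{1/3}, & |d-1|<w,\\ N\min(d-1,1)^2, & d\ge 1+w.\end{cases}$$
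This is the order of the susceptibility of the Erdős–Rényi graph $G(N,d/N)$, that is, of the expected number of other nodes in the component of a given node. We show that the threshold for perfect clustering is
$$\epsilon_*=\big\{\chi(d)\,\min(L,N)\big\}^{1/4}.\tag{1.1}$$
For $L\ge N$ it takes the following values, where $d_0$ is a constant.

| Degree parameter | Dimension | Order of $\epsilon_*$ |
|---|---|---|
| $d\le 1/2$ | any $K$ | $(d\,n/\log L)^{1/4}$ |
| $d=1+O(w)$ | $K=1$, $B^{(l)}=\pm1$ | $(n/\log L)^{1/3}$ |
| $d\ge d_0$ | any $K$ | $(n/\log L)^{1/2}$ |

Thus, multiplying a constant degree by a constant can square the admissible noise. Further edges, even up to the complete graph, improve only the constant.

### 1.1. Existing results and our contributions

**1.1.1. Previous results for the DIMPLE-SGRDPG model and our contributions.** For $\epsilon=0$, perfect clustering was studied layer by layer in [14] and through a Tucker decomposition in [15]. Section 6 of [15] reports simulations with perturbed positions for $\epsilon\le0.9$. The tensor method wins for small $\epsilon$ and can lose for the largest value, and the matter is left for further study. The results of [7, 11] on mixtures of block models also assume exact sharing within groups. We know of no theory of layer clustering under such perturbations.

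**Our main contribution** is the threshold (1.1), with no logarithmic gap between the bounds (Theorems 1 and 2). We also prove a limitation of Tucker compression that agrees in direction with those simulations (Theorem 3).

**1.1.2. Relation to inhomogeneous multilayer block models and our contributions.** For $K=1$, our perturbation flips node signs independently, as in the model of Chen, Liu and Ma [3]. That model has one group of layers, and the goal is to cluster nodes. For boundedly many layers, its weak recovery threshold was found by Yang, Lin and Sen [18] at diverging degree and by Gong, Huang and Li [5] at constant degree. For subcritical layers it reads
$$\sum_l \frac{\gamma^4\lambda_l}{1-(1-\gamma^4)\lambda_l}=1,$$
where $\gamma$ is the label correlation and $\lambda_l$ is the Kesten–Stigum parameter. Li [10] gives computational evidence for $L=n^{o(1)}$.

The subcritical case of (1.1) with $L\le N$ is the analogue of this formula. The dense case has the same form as Ndaoud's exact recovery threshold for Gaussian mixtures [13]. A window of width $(\log n/n)^{1/3}$ appears in a different estimation problem in [9]. **Our contribution** is to treat unknown groups, polynomially many layers and polynomially small correlation, and to find the critical behavior that joins the two regimes.

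**1.1.3. Relation to information percolation and our contributions.** Our lower bound uses the comparison with erasure channels of Polyanskiy and Wu [16, 17]; see also [1]. Our algorithms use Grothendieck's inequality in the manner of [6], and we explore components as in [12]. Thresholding products of layer embeddings follows [15]. **Our contribution** is to bound the information in one layer's label by a count of edges on cycles, and to estimate this count inside the critical window.

### 1.2. Notations

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_r$ for the $r$-th singular value, and $\mathrm{SVD}_r$ for the $r$ leading left singular vectors. Let $\|Z\|_\square=\max v^TZv'$ over sign vectors $v,v'$. The coordinate vectors are $e_j$, and $a\wedge b=\min(a,b)$.

Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the fixed parameters of Section 2.2, unless a subscript says otherwise. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over labels and loadings. We write $\hat s\sim s$ if the two label functions give the same partition.

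## 2. The model with approximately shared subspaces

### 2.1. The network formulation

Let the rows $x_i^{(m)}$ of the matrices $X^{(m)}$ be uniform on the unit sphere of $\mathbb R^K$, and let $g_i^{(l)}\sim\mathcal N(0,I_K)$, all independently. Define $U^{(l)}$ through its rows, and then $P^{(l)}$, by
$$u_i^{(l)}=\frac{x_i^{(s(l))}+\epsilon g_i^{(l)}}{\|x_i^{(s(l))}+\epsilon g_i^{(l)}\|},\qquad P^{(l)}=\rho\,U^{(l)}B^{(l)}(U^{(l)})^T,\qquad 0<\rho\le1.\tag{2.1}$$
We observe symmetric matrices $A^{(l)}$ with zero diagonal. Given the positions, their entries above the diagonal are independent. The entry $A^{(l)}(i,j)$ equals $\operatorname{sign}P^{(l)}(i,j)$ with probability $|P^{(l)}(i,j)|$ and is zero otherwise.

The law of the data is $\mathbb P_s$. We write $X=[X^{(1)}|\cdots|X^{(M)}]$, with rows $x_i\in\mathbb R^{MK}$.

The simulations in [15] add noise vectors of unit length and do not renormalize. We use Gaussian noise and renormalize. Each layer then has the marginal law of Case 1 of [15] with identity covariance, so $\epsilon$ does not affect sparsity.

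### 2.2. Assumptions

The parameters $M\ge2$, $K\ge1$, $0<\alpha\le1/(2M)$, $0<\kappa\le1$ and $\tau_0$ are fixed.

**A1.** Every group contains at least $\alpha L$ layers.

**A2.** The matrices $B^{(l)}$ are nonrandom and symmetric, with singular values in $[\kappa,1]$.

**A3.** $(\log n)^2\le L\le n^{\tau_0}$.

These correspond to the balance, conditioning and growth assumptions of [15]. Nothing is assumed about how the loadings vary between layers. Our procedures may use $\rho$, $\epsilon$ and the fixed parameters, but not the loadings.

## 3. The perturbed layers and their properties

### 3.1. Effect of the perturbation

**Lemma 1.** *Let $u$ be obtained from $x$ as in (2.1).*

*(a) $\mathbb E(u\mid x)=\gamma x$ with $\gamma\asymp(1+\epsilon)^{-1}$. If $\phi$ is odd and $|\phi|\le1$, then $|\mathbb E(\phi(u)\mid x)|\le C\gamma$.*

*(b) For $\epsilon\ge1$, the density of $u$ given $x$, relative to the uniform law, is $f(u^Tx)$, where $f(t)=1+c_Kt/\epsilon+O(\epsilon^{-2})$ and $c_K>0$.*

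Off the diagonal, therefore, $\mathbb E(A^{(l)}\mid X)=\rho\gamma^2X^{(m)}B^{(l)}(X^{(m)})^T$. The Tucker structure survives in the mean, reduced by the factor $\gamma^2$.

### 3.2. Recovery of a subspace

Let $\mathcal K_p$ be the convex set of $p\times p$ matrices with entries $\langle a_i,b_j\rangle$, where the vectors have norm at most one and any dimension. Grothendieck's inequality gives $|\langle Z,Y\rangle|\le2\|Z\|_\square$ for $Y\in\mathcal K_p$. The Frobenius projection $\mathrm{Proj}$ onto $\mathcal K_p$ is a semidefinite program.

Define $\mathrm{Sub}_{r,a}(T)$ by projecting every row of $a\sqrt p\,\mathrm{SVD}_r(\mathrm{Proj}\,T)$ onto the unit ball.

**Lemma 2.** *Let $Y\in\mathcal K_p$ and $\|T-Y\|_\square\le\eta p^2$. Then $\|\mathrm{Proj}\,T-Y\|_F\le2\sqrt\eta\,p$. If also $Y$ has rank $r$ and $\sigma_r(Y)\ge ap$, then some $W\in\mathbb R^{p\times r}$, with the column space of $Y$ and with rows in the unit ball, satisfies*
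$$W^TW=a^2pI_r,\qquad \|\mathrm{Sub}_{r,a}(T)-W\|_F\le6\sqrt{\eta p}.$$

### 3.3. What a single layer reveals

A layer can sometimes be converted into noisy node features. Put $\kappa_1=\kappa^2/(4K^2)$, and let $V$ be a set of at least $n/2$ nodes.

**Condition F$(J,\pi,\eta)$.** The features $z_{l,i}$, for $l\in[L]$ and $i\in V$, take values in $\{0,\pm e_1,\dots,\pm e_J\}$. The tuples $(x_i,z_{1,i},\dots,z_{L,i})$ are i.i.d., with $x_i$ distributed as in Section 2.1. Given $x_i$, the $z_{l,i}$ are independent and
$$\mathbb P(z_{l,i}\ne0\mid x_i)\le J\pi,\qquad \big\|\mathbb E(z_{l,i}\mid x_i)-\gamma\pi\,G_lx_i^{(s(l))}\big\|_\infty\le\eta\gamma\pi.$$
Here the unknown matrices $G_l\in\mathbb R^{J\times K}$ have rows in the unit ball and satisfy $\sigma_K(G_l)\ge\kappa_1\sqrt J$.

The condition may hold conditionally on auxiliary variables that determine the $G_l$.

**Lemma 3.** *There is a constant $d_0\ge3$ with the following property. If $d\ge d_0$ and $0<\eta<1$, one can compute in polynomial time features that w.h.p. satisfy F$(K,c\eta,\eta)$.*

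Sparser layers reveal less. Let $K=1$ and $B^{(l)}=\pm1$. Then the unsigned graph of a layer is $G(n,\rho)$ and is independent of the positions. The product of edge signs along a path of even length from $i$ to $j$ equals $u_i^{(l)}u_j^{(l)}$. Call a set of nodes a *block* if its members are joined by such paths. The positions on a block are known up to one common sign.

**Lemma 4.** *Let $K=1$, $B^{(l)}=\pm1$ and $n^{-1/3}\le t\le1/2$. With probability at least $1-Ce^{-ct^3n}$, a polynomial-time search in the unsigned graph of one layer finds*

*(a) $\lfloor ct^3n\rfloor$ disjoint blocks of size $\lceil t^{-2}\rceil$, if $d\ge1-t$;*

*(b) one block of size $\lfloor ctn\rfloor$, if $d\ge1+t$.*

*Given success, the blocks are uniformly distributed and independent of the positions.*

## 4. Estimation and clustering techniques

Each algorithm uses three disjoint training sets of layers in turn. Every pair of layers avoids at least one of them. The output groups are the connected components of the relation "joined". The constants $a,b,\eta,C_2$ are fixed in the proofs, separately for each algorithm.

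### 4.1. Pooling of layers

**Algorithm 1.** *Input:* matrices $T_l\in\mathbb R^{n\times n}$, $l\in[L]$.

Split $[L]$ at random into three nearly equal parts. For each part $\mathcal T$:

1. For $\mathcal S\subseteq\mathcal T$, put $T_{\mathcal S}=L^{-1}\sum_{l\in\mathcal S}T_l$. Trying $\mathcal S=\mathcal T$ first, find $\mathcal S$ with $\sigma_{MK}(\mathrm{Proj}\,T_{\mathcal S})\ge2an$.
2. Set $\widehat W=\mathrm{Sub}_{MK,a}(T_{\mathcal S})$ and $H_l=n^{-2}\widehat W^TT_l\widehat W$.
3. Join $l,l'\notin\mathcal T$ if $\|H_l^TH_{l'}\|\ge b$.

### 4.2. Clustering of node features

Given features, put $\nu=J\pi$ and $\Lambda=(J+\log L)/n$. We shall require
$$\gamma^2\nu\ge C_2\max\{\Lambda,\sqrt{\Lambda/L}\}.\tag{4.1}$$
For a set $\mathcal S$ of layers, let $z_{\mathcal S,i}$ be the concatenation of the $z_{l,i}$, $l\in\mathcal S$. Replace it by zero if it has more than $1+\nu|\mathcal S|/\eta$ nonzero entries. For $V'\subseteq V$, define
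$$F_{\mathcal S,\mathcal T}(V')=\frac{K}{|V'|\gamma^2\pi^2}\sum_{i\in V'}z_{\mathcal S,i}\,z_{\mathcal T,i}^T.$$

**Algorithm 2.** *Input:* features satisfying F$(J,\pi,\eta)$ and (4.1).

1. Erase features independently, thereby reducing $\pi$, so that (4.1) becomes an equality. Put $L_0=\lfloor\min\{L/3,(\gamma^2\nu)^{-1}\}\rfloor$ and $p=JL_0$.
2. Split $V$ into halves $V_1,V_2$, and draw three disjoint random sets of $L_0$ layers. Perform steps 3–5 with $\mathcal S$ equal to each of these sets and $\mathcal T$ equal to another one.
3. Set $\widehat W=\mathrm{Sub}_{MK,a}(F_{\mathcal S,\mathcal T}(V_1))$.
4. For $l\notin\mathcal S$, let $H_l$ be $p^{-1}\widehat W^TF_{\mathcal S,\{l\}}(V_2)$ with its entries clipped to $[-1,1]$.
5. Join $l,l'\notin\mathcal S$ if $\|H_l^TH_{l'}\|\ge bJ$.

## 5. Theoretical analysis

Assumptions A1–A3 are in force throughout. All proofs are in Section 7.

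### 5.1. Accuracy of the algorithms

**Proposition 1.** *There are constants $a,b,\eta,C_1$ with the following property. Suppose that the $T_l$ are independent given $X$. Suppose also that, for some matrices $B_l$ satisfying A2, some $\Delta\ge C_1n/(L\wedge N)$, and all $v,v'\in[-1,1]^n$,*
$$\mathbb E\Big[\exp\Big\{\frac{\Delta}{n^2}\,v^T\big(T_l-X^{(s(l))}B_l(X^{(s(l))})^T\big)v'\Big\}\,\Big|\,X\Big]\le e^{\eta\Delta}.\tag{5.1}$$
*Then Algorithm 1 gives $\hat s\sim s$ w.h.p. If all $B_l$ are positive definite, the search in step 1 w.h.p. stops at its first trial.*

**Proposition 2.** *There are constants $a,b,\eta,C_2$ such that, under F$(J,\pi,\eta)$, (4.1) and $J=o(n)$, Algorithm 2 gives $\hat s\sim s$ w.h.p.*

### 5.2. The threshold for perfect clustering

**Theorem 1.** *If $1+\epsilon\le c\,\epsilon_*$, then some estimator satisfies $\hat s\sim s$ w.h.p. in each of the following cases:*

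*(a) $d\le1/2$;*

*(b) $d\ge d_0$;*

*(c) $d\ge1/2$, $K=1$ and $B^{(l)}=\pm1$.*

*The estimator runs in polynomial time in (b) and (c), and also in (a) if the loadings are positive definite.*

**Theorem 2.** *Fix the loadings, which may be known to the estimator. Suppose that $L\ge N$, or that $d\ge2$, or that all loadings are multiples of $I_K$. For every $\delta>0$ there is $C_\delta$ such that, if $\epsilon\ge C_\delta(1+\epsilon_*)$ and $n$ is large, every estimator satisfies*
$$\min_{s\text{ satisfying A1}}\ \mathbb P_s(\hat s\sim s)\le\delta.$$

Hence, whenever $\epsilon_*\to\infty$, (1.1) is the minimax threshold in all cases of Theorem 1. If $L\ge N$ or $d\ge2$, it is the threshold in those cases for every individual sequence of loadings.

### 5.3. The cost of Tucker compression

The tensor method of [15] clusters the matrices $\widehat U^T\widetilde A^{(l)}\widehat U$. Here $\widetilde A^{(l)}$ is the centered layer, and $\widehat U$ estimates a basis for the centered columns of $X$. With the true basis, these matrices are functions of $X$ and of $\bar X^TA^{(l)}\bar X$, where $\bar X=[1_n|X]$.

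**Theorem 3.** *Let $K=1$, $B^{(l)}=\pm1$, $\rho\le1/2$ and $\epsilon^4\ge C(1+dN)$. Every rule that uses only $X$ and the matrices $\bar X^TA^{(l)}\bar X$ satisfies $\min_s\mathbb P_s(\hat s\sim s)\to0$, where $s$ ranges over labels satisfying A1.*

For example, at $d=2$ and $L=n$ this oracle fails beyond $\epsilon\asymp(n/\log n)^{1/4}$. Algorithm 2, which does not know $X$, succeeds up to $\epsilon\asymp(n/\log n)^{1/2}$.

## 6. Discussion

The three exponents have a simple interpretation when $L\ge N$. A subcritical layer offers about $nd$ edges, each with signal $\gamma^2$, and so carries information $nd\gamma^4$ about its label. A giant component fixes one orientation for a positive fraction of the nodes, and the information becomes $n\gamma^2$. A critical layer has about $n\gamma^3$ components of size $\gamma^{-2}$, each carrying a constant amount. In every case the total must exceed $\log L$.

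The sharing that suffices can be very faint. At the dense threshold with $L\ge N$, positions in two layers of one group have correlation $\gamma^2\asymp(\log L)/n$. This is far below the chance overlap $n^{-1/2}$ of unrelated subspaces.

Several questions remain open. We do not identify sharp constants. For $K\ge2$, our bounds show that the jump occurs within $1/2<d<d_0$, but they do not determine its location or critical exponent. For $K\ge2$, $L<N$ and $d<2$, particular nonscalar loadings may be easier than the worst case. Finally, Theorem 1(a) uses exhaustive search for general loadings, and [8] suggests that a computational gap can occur as $d\to0$.

## 7. Supplementary Material

### 7.1. Proofs of statements in Section 3

**Proof of Lemma 1.** A standard Gaussian vector $g$ has independent length and direction. The likelihood ratio of $\mathcal N(x/\epsilon,I)$ to $\mathcal N(0,I)$ therefore gives
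$$f(t)=\mathbb E\exp\{\|g\|t/\epsilon-1/(2\epsilon^2)\}.$$
Taylor expansion proves (b) and yields $\gamma=c_K/(K\epsilon)+O(\epsilon^{-2})$. By symmetry, $\mathbb E(u\mid x)$ is a multiple of $x$. The multiple is continuous in $\epsilon\ge0$, and it is positive because $f$ increases. Hence $\gamma\asymp(1+\epsilon)^{-1}$.

For odd $\phi$, we have $\mathbb E(\phi\mid x)=\frac12\{\mathbb E(\phi\mid x)-\mathbb E(\phi\mid -x)\}$. Its absolute value is at most the total variation distance between $\mathcal N(\pm x,\epsilon^2I)$, which is at most $1\wedge\epsilon^{-1}$. ∎

**Proof of Lemma 2.** Put $\widehat Y=\mathrm{Proj}\,T$. Convexity and Grothendieck's inequality give
$$\|\widehat Y-Y\|_F^2\le\langle T-Y,\widehat Y-Y\rangle\le4\eta p^2.$$
Let $Q=\mathrm{SVD}_r(Y)$ and $\widehat Q=\mathrm{SVD}_r(\widehat Y)$. Since $\widehat Q\widehat Q^T\widehat Y$ is a best rank-$r$ approximation of $\widehat Y$, we have $\|(I-\widehat Q\widehat Q^T)Y\|_F\le2\|\widehat Y-Y\|_F$. Thus, for some orthogonal $O$,
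$$\|\widehat Q-QO\|_F\le\sqrt2\,\|(I-\widehat Q\widehat Q^T)Q\|_F\le6\sqrt\eta/a.$$
Take $W=a\sqrt p\,QO$. The rows of $Y$ have norm at most $\sqrt p$, so those of $Q$ have norm at most $1/(a\sqrt p)$. The rows of $W$ thus lie in the unit ball, and projecting onto that ball cannot increase the error. ∎

**Proof of Lemma 3.** Let $V_0$ consist of $n_0=\lfloor n/2\rfloor$ nodes, and let $V$ be its complement. Fix a layer, drop its index, and let $A_0,U_0$ be the restrictions to $V_0$.

The rows of $U_0$ are i.i.d. uniform. By Hoeffding's and Bernstein's inequalities and a union bound over $4^{n_0}$ pairs of sign vectors, with probability at least $1-Ce^{-cn}$,
$$\sigma_K^2(U_0)\ge n_0/(2K),\qquad \|A_0/\rho-U_0BU_0^T\|_\square\le Cn^2/\sqrt d.$$
By A3, these bounds hold w.h.p. in all layers.

Put $a_0=\kappa/(2K)$, $\widehat W=\mathrm{Sub}_{K,a_0}(A_0/\rho)$ and $G=n_0^{-1}\widehat W^TU_0B$. The rows of $G$ lie in the unit ball. By Lemma 2,
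$$\sigma_K(G)\ge a_0\kappa/\sqrt{2K}-Cd^{-1/4}\ge\kappa_1\sqrt K$$
for large $d_0$. Condition on all positions and edges within $V_0$, in all layers.

For $i\in V$, keep each edge from $i$ to $V_0$ with probability $\nu/(n_0\rho)$, where $\nu=K\pi\le1$. If exactly one edge $ij$ is kept, draw $r$ uniformly from $[K]$ and a sign $\xi$ with mean $\widehat W(j,r)$, and set $z_i=A(i,j)\,\xi\,e_r$. Otherwise set $z_i=0$.

The independence requirements of Condition F hold, and $\mathbb P(z_i\ne0\mid u_i)\le\nu$. Moreover,
$$\mathbb E(z_i\mid u_i)=\frac{\pi}{n_0}\sum_{j\in V_0}\widehat W(j,:)^T\,(u_j^TBu_i)\prod_{j'\in V_0\setminus\{j\}}\Big(1-\frac{\nu}{n_0}|u_{j'}^TBu_i|\Big).$$
Each product is even in $u_i$ and lies in $[1-\nu,1]$. The right side is therefore $\pi\{Gu_i+\phi(u_i)\}$, with $\phi$ odd and $\|\phi\|_\infty\le\nu$. Lemma 1(a) gives the claim with $\pi=c\eta$. ∎

**Proof of Lemma 4.** Relabel the nodes uniformly at random, which ensures the last assertion. The larger class in the bipartition of a tree is a block, so it suffices to find trees of twice the required sizes.

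We grow trees successively, each from an unseen root. At each step we process one vertex of the current tree by examining its edges to exactly $n'$ unseen vertices. No pair is examined twice. As long as at most $n-n'$ vertices have been seen, the trees can thus be coupled with independent branching processes having $\mathrm{Bin}(n',\rho)$ offspring.

(a) Delete edges at random so that $\rho=(1-t)/n$. Take $n'=\lceil(1-t)n\rceil$ and $k=\lceil t^{-2}\rceil$, and stop a tree as soon as it has $2k$ vertices. The mean offspring lies in $[(1-t)^2,1-t]$, so the expected size of a tree is at most $1/t$.

By Dwass's formula [4], an unstopped tree has size $j$ with probability
$$j^{-1}\,\mathbb P\{\mathrm{Bin}(jn',\rho)=j-1\}.$$
For $2k\le j\le4k$, this binomial has variance of order $j$ and mean within $C\sqrt j$ of $j-1$. By Stirling's formula, the displayed quantity is at least $cj^{-3/2}$. Hence a tree reaches size $2k$ with probability at least $ct$.

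Consider $\lfloor t^2n/4\rfloor$ independent stopped trees, and apply Chernoff's bound to their sizes divided by $2k$ and to their success indicators. Except with probability $Ce^{-ct^3n}$, they have at most $tn/2\le n-n'$ vertices in total, and at least $ct^3n$ of them reach size $2k$.

(b) Thin to $\rho=(1+t)/n$, take $n'=\lceil(1-t/4)n\rceil$, and do not stop the trees. The successive offspring numbers $\xi_j$ have mean in $[1+t/2,2]$. Put $S_j=\sum_{i\le j}(\xi_i-1)$. A tree can be completed at step $j$ only if $S_j<0$.

Since $\mathbb Ee^{-t(\xi_j-1)/4}\le e^{-t^2/16}$, the process $\exp(-tS_j/4+t^2j/16)$ is a supermartingale. By the maximal inequality, $S_j\ge0$ for all $j\ge tn/10$, except with probability $e^{-t^3n/160}$. On that event the completed trees contain at most $tn/10$ vertices. When the number of seen vertices first exceeds $n-n'$, the current tree has at least $tn/8$ vertices. ∎

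### 7.2. Proofs of statements in Section 5.1

**Proof of Proposition 1.** W.h.p. $n^{-1}X^TX=K^{-1}I+o(1)$, and $\mathcal T$ contains at least $\alpha L/4$ layers of each group. Condition on such $X$ and $\mathcal T$. Put
$$Y_{\mathcal S}=L^{-1}\sum_{l\in\mathcal S}X^{(s(l))}B_l(X^{(s(l))})^T\in\mathcal K_n.$$
By (5.1) and Markov's inequality, $v^T(T_{\mathcal S}-Y_{\mathcal S})v'>2\eta n^2$ has probability at most $e^{-\eta\Delta L}$. We have $\Delta L\ge C_1\max(n,L\log L)$. For large $C_1$, a union bound over $2^L4^n$ choices shows that w.h.p.
$$\|T_{\mathcal S}-Y_{\mathcal S}\|_\square\le2\eta n^2\quad\text{for all }\mathcal S\subseteq\mathcal T.$$

The matrices allowed by A2 can be covered by $C$ sets of spectral diameter $\kappa/2$. In each group, keep the layers of $\mathcal T$ whose loadings fall in the most populated set. The sum of these loadings has smallest singular value at least $cL$. The resulting $\mathcal S$ has $\sigma_{MK}(Y_{\mathcal S})\ge3an$, which defines $a$. For positive definite loadings, $\mathcal S=\mathcal T$ has this property too.

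Take $2\sqrt{2\eta}\le a$. By Lemma 2 and Weyl's inequality, the search stops, and any accepted $\mathcal S$ has $\sigma_{MK}(Y_{\mathcal S})\ge an$. Then $Y_{\mathcal S}$ has the column space of $X$. Let $W$ be given by Lemma 2, so that $WW^TX=a^2nX$.

For $l\notin\mathcal T$, the matrix $T_l$ is conditionally independent of $\widehat W$. Apply (5.1) to the columns of $\widehat W$ and their negatives. With probability at least $1-CLe^{-\eta\Delta}$, for all such $l$,
$$\|H_l-H_l^*\|\le C\sqrt\eta,\qquad H_l^*=R_{s(l)}B_lR_{s(l)}^T,\quad R_m=n^{-1}W^TX^{(m)}.$$
Now $R_m^TR_{m'}=a^2n^{-1}(X^{(m)})^TX^{(m')}$. Hence $\|(H_l^*)^TH_{l'}^*\|$ is $o(1)$ for layers in different groups, and at least $a^4\kappa^2/K^2-o(1)$ for layers in the same group. Choose $b=a^4\kappa^2/(2K^2)$, then $\eta$ small, then $C_1$ large. ∎

**Proof of Proposition 2.** After step 1 of the algorithm, $\gamma^2\nu\to0$. For $C_2\ge3$ it follows that
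$$L_0\to\infty,\qquad \nu L_0\le\gamma^{-2},\qquad n\gamma^4\nu^2L_0\ge C_2(J+\log L)/2.\tag{7.1}$$
Let $\Phi_l\in\mathbb R^{J\times MK}$ contain $G_l$ in column block $s(l)$ and zeros elsewhere. Let $\Phi_{\mathcal S}$ stack the $\Phi_l$, $l\in\mathcal S$.

*Step 1: a deviation bound.* Let $\mathcal S,\mathcal T$ be any disjoint sets of at most $L_0$ layers. Truncation multiplies $\mathbb E(z_{l,i}\mid x_i)$ by the conditional probability that at most $\nu|\mathcal S|/\eta$ of the other features are nonzero. By Markov's inequality, this factor lies in $[1-\eta,1]$. Since $\mathbb Ex_ix_i^T=I/K$, we obtain, entrywise,
$$\mathbb EF_{\mathcal S,\mathcal T}=\Phi_{\mathcal S}\Phi_{\mathcal T}^T+O(\eta).$$

Fix $v$ with entries in $[-1,1]$, and put $\xi=v^Tz_{\mathcal S,i}$ and $D=\nu|\mathcal S|\le\gamma^{-2}$. We claim that
$$\mathbb E(|\xi|^r\mid x_i)\le D(1+D)^{r/2-1}(C_\eta r)^{r/2},\qquad r\ge2.$$
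If $D\le1$, this follows from $|\xi|\le1+1/\eta$ and $\mathbb P(\xi\ne0\mid x_i)\le D$. If $D>1$, the untruncated sum has conditionally independent terms bounded by one. Its variance is at most $D$, and its mean is at most $2\gamma D\le2\sqrt D$ in absolute value. Since $|\xi|\le2D/\eta$, Bernstein's inequality gives $\mathbb P(|\xi|>y\mid x_i)\le Ce^{-c_\eta y^2/D}$ for all $y>0$. This proves the claim.

Define $\xi'$ and $D'$ in the same way from $v'$ and $\mathcal T$. Conditional independence gives
$$\mathbb E|\xi\xi'|^r\le DD'(C_\eta r)^r(2\gamma^{-2})^{r-2}.$$
Apply the moment form of Bernstein's inequality to the average of $\xi\xi'$ over $V_1$ or $V_2$, with deviation $\eta\gamma^2DD'$. This yields
$$\mathbb P\big\{|v^T(F_{\mathcal S,\mathcal T}-\Phi_{\mathcal S}\Phi_{\mathcal T}^T)v'|>C\eta J^2|\mathcal S||\mathcal T|\big\}\le2e^{-c_\eta n\gamma^4\nu^2|\mathcal S||\mathcal T|}.\tag{7.2}$$
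When $|\mathcal S|=L_0$, (7.1) lets us choose $C_2$, depending on $\eta$, so that the right side is at most $2e^{-3(J+\log L)|\mathcal T|}$.

*Step 2: the subspace.* W.h.p. each training set contains at least $\alpha L_0/2$ layers of each group. Then $\Phi_{\mathcal S}^T\Phi_{\mathcal S}$ is block diagonal with eigenvalues at least $ap$, where $a=\alpha\kappa_1^2/2$. The same holds for $\mathcal T$. Thus $Y=\Phi_{\mathcal S}\Phi_{\mathcal T}^T\in\mathcal K_p$ has rank $MK$ and $\sigma_{MK}(Y)\ge ap$.

A union bound in (7.2) over $4^p$ pairs gives $\|F_{\mathcal S,\mathcal T}(V_1)-Y\|_\square\le C\eta p^2$ w.h.p. Let $W$ be given by Lemma 2.

*Step 3: the labels.* The matrix $\widehat W$ is independent of the features in $V_2$. Apply (7.2) to every column $v$ of $\widehat W$, every singleton $\{l\}$ outside $\mathcal S$, and every $v'\in\{\pm1\}^J$. Together with Lemma 2, this shows that w.h.p. each row of each unclipped $H_l$ is within $C\sqrt\eta J$, in $\ell_1$ norm, of the corresponding row of
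$$H_l^*=p^{-1}W^T\Phi_{\mathcal S}\Phi_l^T.$$
The entries of $H_l^*$ lie in $[-1,1]$. After clipping, therefore, $\|H_l-H_l^*\|_F^2\le C\sqrt\eta J$. It follows that $H_l^TH_{l'}$ is within $C\eta^{1/4}J$, in spectral norm, of
$$(H_l^*)^TH_{l'}^*=a^2p^{-1}\,\Phi_l\,\Phi_{\mathcal S}^T\Phi_{\mathcal S}\,\Phi_{l'}^T.$$
This matrix vanishes if $s(l)\ne s(l')$. Otherwise its norm is at least $a^3\kappa_1^2J$. Choose $b=a^3\kappa_1^2/2$ and $\eta$ small. ∎

### 7.3. Proof of Theorem 1

By Lemma 1, we may assume that $\gamma^4\chi(d)(L\wedge N)$ exceeds any prescribed constant.

**Case (a).** Take $T_l=A^{(l)}/(\rho\gamma^2)$ and $\Delta=c'nd\gamma^4$, with $c'$ small. Since $\chi\le2d$, we have $\Delta\ge C_1n/(L\wedge N)$. It remains to verify (5.1).

Drop the layer index, and put $m=s(l)$ and $\lambda=c'\gamma^2$. Then $\Delta n^{-2}T_l=\lambda A$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
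$$\mathbb E(e^{\lambda v^TAv'}\mid U)\le\exp(\lambda v^TPv'+1+2c'\Delta),$$
where the term $1$ accounts for the diagonal of $P$.

Write $U^Tv=\gamma(X^{(m)})^Tv+\zeta$, and define $\zeta'$ from $v'$ in the same way. Then
$$\begin{aligned}\lambda v^TPv'-\frac{\Delta}{n^2}v^TX^{(m)}B(X^{(m)})^Tv'&\le\lambda\rho\big\{\gamma n(\|\zeta\|+\|\zeta'\|)+\|\zeta\|\|\zeta'\|\big\}\\&\le\frac{\eta\Delta}2+\frac{2c'}{\eta n}(\|\zeta\|^2+\|\zeta'\|^2).\end{aligned}$$
Given $X$, the coordinates of $\zeta$ and $\zeta'$ are sums of $n$ independent, centered, bounded variables. For small $c'$, the exponential of the last term has expectation at most 2. The left side of (5.1) is thus at most $2e\cdot e^{(\eta/2+2c')\Delta}\le e^{\eta\Delta}$, since $\Delta\to\infty$. Proposition 1 applies.

**Case (b).** Use the features of Lemma 3. Here $\chi=N$, $\nu\asymp1$ and $\Lambda\asymp1/N$. Condition (4.1) follows from $\gamma^4N(L\wedge N)\ge C$, so Proposition 2 applies.

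**Case (c).** Suppose that every layer supplies $J$ uniformly distributed disjoint blocks of size $k\ge2$. They can be used in two ways.

*Construction I: matrices.* For distinct $i,j$ in a common block, put
$$T_l(i,j)=\frac{n^2\,u_iu_j}{Jk(k-1)\gamma^2},$$
and set all other entries to zero. We claim that (5.1) holds with $B_l=1$ and $\Delta=c'J(1\wedge k\gamma^2)^2$, provided that $c'$ and $Jk/n$ are below a small constant.

Indeed, $n^{-2}v^TT_lv'=J^{-1}\sum_QZ_Q$, where the sum is over blocks and
$$Z_Q=\frac1{k(k-1)\gamma^2}\sum_{i\ne j\in Q}v_iv_j'u_iu_j.$$
Given $X$ and the blocks, the $Z_Q$ are independent. The mean $\bar Z_Q\in[-1,1]$ is the average of $v_ix_i^{(m)}v_j'x_j^{(m)}$ over distinct $i,j\in Q$.

The sum $\sum_{i\in Q}v_iu_i$ has sub-Gaussian norm at most $C(\sqrt k+k\gamma)$. Hence $Z_Q$ has sub-exponential norm at most $C/(1\wedge k\gamma^2)$, and
$$\mathbb E\Big[\exp\Big\{\frac\Delta J\sum_Q(Z_Q-\bar Z_Q)\Big\}\,\Big|\,X,\text{blocks}\Big]\le e^{Cc'\Delta}.$$
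Now reveal the blocks one by one. The conditional mean of each $\bar Z_Q$ is an average over pairs of unused nodes. It is therefore within $CJk/n$ of $n^{-2}v^TX^{(m)}(X^{(m)})^Tv'$. Hoeffding's lemma, applied successively, bounds the left side of (5.1) by $\exp\{C(c'+Jk/n)\Delta\}$. The claim follows.

*Construction II: features.* Suppose that $k\ge(\log n)^{5/4}$, and put $\pi=k/(2n)$. In each layer, draw the counts $n_1,\dots,n_J$ of $n$ independent trials that fall in each of $J$ cells with probability $\pi$. With probability at least $1-LJe^{-k/6}=1-o(1)$, all counts are at most $k$.

Keep a uniformly random subset of size $n_j$ of block $j$. Up to the exceptional event, this is the same as assigning the nodes to the cells independently. Multiplying by a fresh random sign on each block, we observe $\varsigma_{l,j}u_i^{(l)}$ on block $j$, where the signs $\varsigma_{l,j}$ are independent of the positions and blocks.

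Set $z_{l,i}=\varsigma_{l,j}u_i^{(l)}e_j$ on the $j$-th subset, and $z_{l,i}=0$ elsewhere. Given the signs, F$(J,\pi,0)$ holds with $G_l=(\varsigma_{l,j})_{j\le J}$.

*Choice of construction.* Let $t=\max\{|d-1|\wedge\frac12,\ C_3w\}$. Since $t^3n\ge C_3^3\log L$, for large $C_3$ the relevant search of Lemma 4 w.h.p. succeeds in every layer. Condition on this event.

If $d\ge1+C_3w$, then $d\ge1+t$ and $\chi\asymp Nt^2$. Lemma 4(b) and Construction II give $J=1$, $\nu\asymp t$ and $\Lambda\asymp1/N$. Condition (4.1) follows from $\gamma^4t^2N(L\wedge N)\ge C$, and Proposition 2 applies.

Otherwise $d\ge1-t$ and $\chi\asymp1/t$. Use Lemma 4(a), keeping only a constant fraction of the blocks so that $Jk/n$ is small enough for Construction I. Then $k\asymp t^{-2}$ and $J\asymp t^3n$, so
$$Jk^2\gamma^4\ge C_4\,n/(L\wedge N),\tag{7.3}$$
with $C_4$ as large as we wish. For a large constant $C_5$, there are three possibilities.

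- If $k\gamma^2\ge C_5$ and $k\ge(\log n)^{5/4}$, use Construction II. Here $\nu=Jk/(2n)$ and $\Lambda\asymp J/n=o(1)$. The two parts of (4.1) read $k\gamma^2\ge C$ and $Jk^2\gamma^4\ge Cn/L$. The first fixes $C_5$, and the second follows from (7.3).
- If $k\gamma^2<C_5$, use Construction I. Then $\Delta\ge c'C_5^{-2}Jk^2\gamma^4$, which is large enough by (7.3).
- If $k\gamma^2\ge C_5$ and $k<(\log n)^{5/4}$, use Construction I. Then $\Delta=c'J\ge cn(\log n)^{-15/8}$, whereas $n/(L\wedge N)\le n(\log n)^{-2}$ by A3.

Proposition 2 applies in the first possibility and Proposition 1 in the other two. Since $B_l=1$ in Construction I, no exhaustive search is needed. ∎

### 7.4. Proof of Theorem 2

We use the following comparison of channels [16, Propositions 14–15].

**Fact.** *Let $\omega$ be a random sign vector. Obtain $\omega'$ by flipping its coordinates independently with probability $(1-\theta)/2$. Let $S$ contain each coordinate independently with probability $\theta^2$. For any two laws of $\omega$, the Kullback–Leibler divergence between the laws of $\omega'$ is at most that between the laws of $(S,\omega_S)$.*

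For one coordinate, this is the contraction of divergence by the factor $\theta^2$. The chain rule then allows the channels to be exchanged one coordinate at a time.

Fix labels $s,s'$ that differ only at layer $l$, and write $\mathrm{KL}$ for the divergence of $\mathbb P_{s'}$ from $\mathbb P_s$.

*Step 1: hidden rotations.* Draw independent graphs $\Gamma_1,\dots,\Gamma_L\sim G(n,\rho)$. Layer $k$ can be generated by keeping each edge $ij$ of $\Gamma_k$ with probability $|(u_i^{(k)})^TB^{(k)}u_j^{(k)}|$ and attaching the sign.

Let $\mathbb G=\{\pm I\}$, or let $\mathbb G$ be the full orthogonal group if the loadings are scalar. For every component $Q$ of every $\Gamma_k$, draw an independent Haar element $O_{k,Q}\in\mathbb G$, and put
$$v_{k,i}=O_{k,Q}\,x_i^{(s(k))},\qquad i\in Q.$$
Rotating a whole component preserves the values $u_i^TB^{(k)}u_j$ on its edges. Hence the law of the data is unchanged if $u_i^{(k)}$ is drawn with density $f(u^Tv_{k,i})$.

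*Step 2: reduction to a sparse set of signs.* By Lemma 1(b), $f=1+\theta\psi/4$, where
$$\theta=C_0/\epsilon\le1,\qquad|\psi|\le1,\qquad|\psi(t)+\psi(-t)|\le C\theta.$$
For each pair $(k,i)$, draw two independent uniform unit vectors $y_+,y_-$. Then draw a sign $\omega_{k,i}$ with conditional mean
$$\tfrac14\{\psi(y_+^Tv_{k,i})-\psi(y_-^Tv_{k,i})\}\in[-\tfrac12,\tfrac12].$$
Flip it with probability $(1-\theta)/2$ to obtain $\omega'_{k,i}$, and let $u_i^{(k)}$ be $y_+$ or $y_-$ according to $\omega'_{k,i}$. Since $\psi(y^Tv)$ has mean zero for uniform $y$, the resulting density is exactly $1+\theta\psi/4=f$.

Given the graphs and all points $y_\pm$, the data are generated from $\omega'$ by a rule that does not involve the labels. Put $h=\theta^2$, and declare each pair $(k,i)$ an *anchor* independently with probability $h$. By the Fact, $\mathrm{KL}$ is at most the divergence between the laws of the anchors' signs $\omega$, conditionally on the graphs, the points and the set of anchors.

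Given any other signs, every pattern on $r$ anchors has probability between $4^{-r}$ and $(3/4)^r$. Such anchors thus contribute at most $r\log3$ to the divergence.

*Step 3: three bounds.* Let $\mathcal C$ be the component of node 1 in $\Gamma_l$. For arbitrary loadings,
$$\mathrm{KL}\le Cnh\ \mathbb E\min\{1,h(|\mathcal C|-1)\}.\tag{7.4}$$
To prove this, take $\mathbb G=\{\pm I\}$. Before applying the Fact, discard the isolated vertices of the graphs, whose positions do not affect the data. Condition also on $X$, which can only increase the divergence. The components are then independent, and only those of $\Gamma_l$ contribute.

An anchor that shares its component with another anchor contributes at most $\log3$. The sign of an anchor that is alone in its component has mean $O(\theta)$ under both labelings, by averaging over $\pm I$. It contributes $O(h)$. Summing over the anchors in components of size at least two proves (7.4).

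Also for arbitrary loadings,
$$\mathrm{KL}\le nLh^2\log3.\tag{7.5}$$
Indeed, if $(l,i)$ is the only anchor on node $i$, then $v_{l,i}$ is uniform and independent of the values at all other anchors, under both labelings. The anchors outside layer $l$ have the same joint law under $s$ and $s'$. The expected number of remaining anchors is at most $nLh^2$.

For the third bound, form a graph $\Gamma$ from disjoint copies of $\Gamma_1,\dots,\Gamma_L$ and $n$ further vertices, called hubs. Each anchor $(k,i)$ is an edge joining vertex $i$ of $\Gamma_k$ to hub $i$. Let $R$ be the number of anchors of layer $l$ that lie on a cycle of $\Gamma$. For scalar loadings,
$$\mathrm{KL}\le(\log3)\,\mathbb ER.\tag{7.6}$$

To see this, let $\mathbb G$ be the orthogonal group, and consider an anchor $e$ that lies on no cycle. Remove it, and take the component of its hub. With an independent Haar matrix $O$, replace $x_j^{(m)}$ by $Ox_j^{(m)}$ at all hubs of this component, for every $m$. Replace $O_{k,Q}$ by $O_{k,Q}O^T$ for all layer components within it.

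This transformation preserves the joint law, fixes $v$ at every other anchor, and makes $v_e$ uniform. Hence $v_e$ is uniform and independent of all other anchor values, under both labelings. Only the $R$ remaining anchors of layer $l$ can contribute, which proves (7.6).

*Step 4: percolation estimates.* Fix $0<\beta\le1/2$. For large $C_\delta$, the assumption of the theorem gives
$$h^2\chi(d)(L\wedge N)\le\beta^2.$$
We claim that
$$\mathrm{KL}\le C(1+\beta\log L).\tag{7.7}$$

Call the edges of the $\Gamma_k$ *layer edges*, and put $\mu=d(1+Lh^2)$. Between two consecutive layer edges, a path either stays in its layer or changes layer through two anchors. Consequently,
$$\mathbb E\,\#\{(e,\text{cycle through }e\text{ with }j\text{ layer edges}):e\text{ an anchor of layer }l\}\le h^2\mu^j.\tag{7.8}$$
Indeed, there are at most $n^j$ node sequences, and their layer edges contribute $\rho^j$. The intermediate nodes contribute at most $(1+Lh^2)^{j-1}$, and the two anchors at the initial hub contribute $h^2$.

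**(i) $d\ge2$.** Here $\chi=N$. If $L\ge N$, then (7.4) is at most $Cnh\le C\beta\log L$. If $L<N$, then (7.5) is at most $C\beta^2\log L$.

**(ii) $d\le1-w$.** Counting paths gives $\mathbb E(|\mathcal C|-1)\le\sum_{j\ge1}d^j=\chi$. If $L\ge N$, then (7.4) is at most $Cnh^2\chi\le C\beta^2\log L$. If $L<N$, then $dLh^2\le\beta^2(1-d)$, so $1-\mu\ge(1-d)/2$. By (7.8),
$$\mathbb ER\le2h^2\chi(1+Lh^2)\le1.$$

**(iii) $1-w<d<2$.** Put $t=\max(w,d-1)$ and $r=\lceil1/t\rceil$. Then $\chi=Nt^2$ and $Nt^3\ge1$.

Let $q_j$ be the probability that a given layer vertex starts a self-avoiding path in $\Gamma$ that begins with a layer edge and contains $j$ layer edges. A path with $j+1$ layer edges and a prescribed first edge exists with probability at most $\rho(1+Lh^2)q_j$. These events are increasing, so Harris's inequality gives, whenever $\mu\le1+2t$,
$$q_{j+1}\le1-\{1-(1+2t)q_j/n\}^n\le(1+2t)q_j-cq_j^2.$$
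The sequence $q_j$ is nonincreasing. While $q_j>4t/c$, the recursion gives $1/q_{j+1}\ge1/q_j+c/2$. Hence
$$q_r\le Ct.\tag{7.9}$$

If $L\ge N$, then $h\le\beta/(Nt)\le t^2$. Apply (7.9) to a single layer without anchors, for which $\mu=d\le1+t$. If no path of length $r$ starts at node 1, then $|\mathcal C|-1$ is at most the number of shorter paths starting there. Thus
$$\mathbb E\min\{1,h(|\mathcal C|-1)\}\le Ct+h\sum_{j<r}d^j\le C(t+h/t)\le Ct,$$
and (7.4) is at most $Cnht\le C\beta\log L$.

If $L<N$, then $Lh^2\le\beta^2/(Nt^2)\le t/4$, so $\mu\le1+2t$. By (7.8), cycles with at most $2r$ layer edges contribute at most $Ch^2/t\le C$ to $\mathbb ER$.

Suppose that $(l,i)$ lies on a longer cycle, and let $(k,i)$ be the other anchor of that cycle at hub $i$. Then four events occur on disjoint sets of edges: the two anchors are present, and each of their layer endpoints starts a path of the kind counted by $q_r$. By the van den Berg–Kesten inequality [2], the probability of disjoint occurrence of increasing events is at most the product of their probabilities. Long cycles therefore contribute at most
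$$nLh^2q_r^2\le CnLh^2t^2\le C\beta^2\log L.$$
This proves (7.7). Scalar loadings were needed only when $L<N$ and $d<2$.

*Step 5: Fano's inequality.* Let $s_0$ have groups of nearly equal size, and let $s_l$ move layer $l$ to another group. For large $n$, the labels $s_1,\dots,s_L$ satisfy A1 and define distinct partitions. Fano's inequality with reference law $\mathbb P_{s_0}$ gives
$$\frac1L\sum_l\mathbb P_{s_l}(\hat s\sim s_l)\le\frac{C(1+\beta\log L)+\log2}{\log L}=C\beta+o(1).$$
Choose $\beta$ small in terms of $\delta$. ∎

### 7.5. Proof of Theorem 3

For integers $q\ge1$ and $r\ge0$, the ratio of the $\mathrm{Bin}(q,\rho)$ and $\mathrm{Bin}(q+r,\rho)$ probabilities at $j\le q$ is
$$\prod_{i=1}^r\frac{q+i-j}{(q+i)(1-\rho)}.$$
By Jensen's inequality, their divergence is at most $\sum_{i\le r}i\rho/\{q(1-\rho)\}\le2\rho r^2/q$. Their Hellinger affinity is therefore at least $e^{-\rho r^2/q}$.

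The rows of $X$ divide the nodes into $2^M$ cells, which w.h.p. all have sizes $n_a\asymp n$. Condition on such $X$. The matrix $\bar X^TA^{(l)}\bar X$ is a function of the numbers of positive and negative edges within and between cells. Given $U^{(l)}$, these counts are independent binomials with parameter $\rho$.

Let $S_a$ be the sum of $u_i^{(l)}$ over cell $a$. The numbers of trials are $(n_an_b\pm S_aS_b)/2$ between cells, and $\{n_a(n_a-1)\pm(S_a^2-n_a)\}/4$ within a cell.

Under either of the labels 1 and 2, with probability at least $1/2$, all $|S_a|$ are at most $\gamma n+C\sqrt n$. The assumption makes $\gamma$ small. For any two such configurations, all numbers of trials are at least $cn^2$, and corresponding numbers differ by at most $C(\gamma^2n^2+n)$. By joint concavity, the affinity between the laws of the counts under the two labels is at least
$$\tfrac12\exp\{-C(nd\gamma^4+1)\}\ge cL^{-1/4}.$$
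Every test between them thus has average error at least $cL^{-1/2}$.

Fix the labels of $\lceil3L/4\rceil$ layers in a balanced way, which ensures A1. Give the remaining layers independent uniform labels in $\{1,2\}$. Given $X$, the layers are independent. The probability of recovering all these labels is therefore at most $(1-cL^{-1/2})^{\lfloor L/4\rfloor}\to0$. ∎
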